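# COMPLETION CAPACITY OF RULE LEARNING MODELS FOR TABULAR DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Chain (MC) models fill a missing table cell by aggregating paths from the known cells of its row, and their predictions can be captured exactly by Datalog rules. We ask how large a table such a model can complete without error, given any rank, any depth and any background data. Consider tables with $\nu\ge3$ columns and $n$ values per column. If the model returns its best-scoring constant, the maximum number of rows is *exactly* the largest coefficient of $(1+z+\dots+z^{n-1})^\nu$. This follows from a new Sperner-type theorem, which also determines the maximum number of strict pure equilibria of a polymatrix game and extends Spink's theorem on local maxima of Boolean quadratics to all finite domains. If the model applies a threshold, as rule extraction requires, the maximum is $n^{\nu-1-o(1)}$ but $o(n^{\nu-1})$. We obtain this upper bound by extending the triangle removal lemma to real weights. With max aggregation, the maximum falls to $\Theta(n^{\lfloor\nu/2\rfloor})$.

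## 1 INTRODUCTION

Many tables are redundant enough for any lost cell to be recovered from the rest of its row. A ledger whose entries add up to a fixed total, as in Figure 1, is a familiar case. A table of this kind with $\nu$ columns and $n$ values per column can have $n^{\nu-1}$ rows. Whether a completion model can exploit the redundancy depends on its architecture.

| | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|
| $a=0$ | | 2 | 1 |
| $a=1$ | 2 | 1 | 0 |
| $a=2$ | 1 | 0 | |

Figure 1: The seven rows $(a,b,c)\in\{0,1,2\}^3$ with $a+b+c=3$, with $c$ shown in the grid. An MC model can rank the correct value first for every masked cell. No MC model can do so for any eight rows over these domains.

Work on faithful rule learning has identified the rules that path-based models compute (Tena Cucala et al., 2022; Wang et al., 2024). The paper *Faithful Rule Learning for Tabular Data Cell Completion* (henceforth FRL) extends this work to tables through its MC and MC-max models, and separates the two by an example. It does not ask which tables the models can get right. Two features of its design make this question nontrivial: paths relate only two constants at a time, and the known cells of a row contribute independently.

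We study the *capacity* of these models, that is, the largest number of rows in a table whose every cell they can restore. Our contributions, summarized in Table 1, are: (i) the exact capacity of MC models that return their best candidate, for all arities and domain sizes (Section 3); (ii) a proof that thresholding loses an unbounded but subpolynomial factor (Section 4); and (iii) the order of the capacity of MC-max models (Section 5). Appendix A discusses earlier work, and Appendix B contains the proofs.

Table 1: Capacity for fixed arity $\nu\ge3$ and $n$ values per column.

| | Thresholding | Ranking |
|---|---|---|
| MC | between $n^{\nu-1}e^{-O(\sqrt{\log n})}$ and $n^{\nu-1}2^{-\Omega(\log^*n)}$ | the largest coefficient of $(1+\dots+z^{n-1})^\nu$ |
| MC-max | $\Theta(n^{\lfloor\nu/2\rfloor})$ | $\Theta(n^{\lfloor\nu/2\rfloor})$ |

## 2 BACKGROUND

**Models.** Fix a database $\mathcal D$ and a predicate of arity $\nu\ge3$. Suppose that position $t$ of a row $\mathbf x=(x_1,\dots,x_\nu)$ is masked. The models of FRL give a candidate constant $y$ the score

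$$\sum_{r\ne t}F_t(x_r,y)\quad\text{(MC)},\qquad\qquad\max_{r\ne t}F_t(x_r,y)\quad\text{(MC-max)}.\tag{1}$$

For MC, $F_t(x,y)\ge0$ is a weighted count of the paths from $x$ to $y$ in $\mathcal D$ (FRL, Lemma 3.4 and Corollary C.1). For MC-max, it is the largest weight of such a path, or $0$ if there is none (FRL, Definition 5.1). We put $F_t(x,y)=-1$ if $x$ or $y$ does not occur in $\mathcal D$. A model returns the constants whose score exceeds its threshold $\beta\ge0$.

Our upper bounds use only the form of Equation 1. Our constructions use rank 1 and parameters in $\{0,1\}$. At depth 1, such an MC model can make $F_t$ the sum of the adjacency matrices of any chosen binary tables, and an MC-max model can make it one such matrix. At depth 2, an MC model can make $F_t(x,y)$ the number of constants $z$ with $Q(x,z),Q'(z,y)\in\mathcal D$.

**Capacity.** A *table* is a set $T\subseteq E_1\times\dots\times E_\nu$, where the domains $E_t$ are finite. A *test database* for $T$ contains all incomplete facts obtained by masking one cell of a row of $T$. It may also contain arbitrary background facts, even a complete copy of $T$.

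**Definition 2.1.** A model *completes $T$ by thresholding* if there is a test database on which, for all $\mathbf x\in T$ and all $t$, the constant $x_t$ is the only one scoring above $\beta$ when position $t$ is masked. It *completes $T$ by ranking* if instead $x_t$ always scores strictly higher than every other constant. The corresponding *capacity* of a class of models is the largest $|T|$ that a model in the class completes, subject to $|E_t|=n$ for all $t$.

Completion by thresholding implies completion by ranking. Either one forces distinct rows to differ in at least two positions, so $|T|\le n^{\nu-1}$.

**Notation.** We write $[n]=\{1,\dots,n\}$. The tower of twos of height $k$ is $\mathrm{tow}(k)$, and $\log^*$ is its inverse. Asymptotic constants may depend on $\nu$. Finally, $w(n_1,\dots,n_\nu)$ is the largest coefficient of $\prod_t(1+z+\dots+z^{n_t-1})$.

## 3 EXACT CAPACITY OF THE MC MODEL UNDER RANKING

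This section shows that tables with a constant row sum are optimal.

### 3.1 MAIN RESULT

**Theorem 3.1.** *The largest table with domain sizes $n_1,\dots,n_\nu$ that an MC model completes by ranking has exactly $w(n_1,\dots,n_\nu)$ rows. Rank 1 and depth 2 suffice to attain this number.*

For equal domain sizes, the capacity is $\lceil3n^2/4\rceil$ with three columns and $(2n^3+n)/3$ with four. In general it is at least $n^{\nu-1}/\nu$.

The upper bound needs less than Equation 1. It is enough that each score splits into a part that sees the cells to the left and a part that sees the cells to the right.

**Theorem 3.2.** *Let $T\subseteq E_1\times\dots\times E_\nu$ with $|E_t|=n_t$. Suppose that for each $t$ there are real functions $p_t,q_t$ such that, for every $\mathbf x\in T$, the value $x_t$ is the unique maximizer over $y\in E_t$ of*

$$p_t(x_1,\dots,x_{t-1},y)+q_t(y,x_{t+1},\dots,x_\nu).$$

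*Then $|T|\le w(n_1,\dots,n_\nu)$.*

The theorem has consequences outside cell completion. In a *polymatrix game*, player $t$ chooses $x_t\in E_t$ and receives $\sum_{r\ne t}f_{tr}(x_r,x_t)$. A profile is a *strict equilibrium* if every unilateral change strictly lowers the payoff of the player who makes it. Likewise, a *strict local maximum* of a function is a point at which every change of one coordinate strictly lowers the value.

**Corollary 3.3.** *A polymatrix game has at most $w(n_1,\dots,n_\nu)$ strict equilibria. A function $\sum_{r<t}g_{rt}(x_r,x_t)$ on $E_1\times\dots\times E_\nu$ has at most that many strict local maxima. Both bounds are attained.*

When all $n_t=2$, the second statement is Holzman's conjecture, proved by Spink (2016).

### 3.2 LAYERINGS

Bounds of Sperner type are commonly proved by partitioning the ambient space into chains, each containing at most one point of the set. Here the scores need not respect any common order on a domain, so we replace the chains by a weaker, cumulative structure.

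**Definition 3.4.** A *layering* of a finite set $E$ is a map $h:E\to[m]$ whose *layers* $h^{-1}(i)$ have sizes $\lambda_1\ge\dots\ge\lambda_m\ge1$. A set $S\subseteq E$ is *thin* if, for every $k$, at most $k$ of its elements lie in the first $k$ layers.

A thin set has at most $m$ elements. We build a layering in which $T$ is thin by adding one column at a time.

**Lemma 3.5.** *Let $E$ have a layering with sizes $\lambda_1\ge\dots\ge\lambda_m$, and let $p:E\times[n]\to\mathbb R$. Then $E\times[n]$ has a layering whose sizes are the numbers*

$$\lambda_i+n+1-2l\qquad(1\le i\le m,\ \ 1\le l\le\min(\lambda_i,n)),\tag{2}$$

*and in which every $S\subseteq E\times[n]$ with the following two properties is thin:*

*(a) for each $c\in[n]$, the set $\{x:(x,c)\in S\}$ is thin in $E$;*

*(b) there is $q:[n]\to\mathbb R$ such that, for each $(x,c)\in S$, the unique maximizer of $p(x,\cdot)+q(\cdot)$ is $c$.*

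The layering does not depend on $q$, so it serves all values of the columns not yet added. Algorithm 1 constructs it. Call each pair $(i,l)$ in Equation 2 a *slot*, of *length* $\lambda_i+n+1-2l$. An *assignment* of a set of slots is an injective map $M$ from that set to $E$ with $h(M(i,l))\ge i$ for each slot. It *covers* the elements of its image. Assignments always exist, because there are at most $\lambda_i$ slots $(i,\cdot)$ and they can be sent into layer $i$.

---

**Algorithm 1:** Extending a Layering by One Column.

**Input:** A layering $h$ of $E$, and $p:E\times[n]\to\mathbb R$.
**Output:** A layering of $E\times[n]$.

1. List the slots by non-increasing length, breaking ties by increasing $i$. Let $\Sigma_k$ be the first $k$ slots, and let $M_c^0$ be empty for each $c\in[n]$.
2. **foreach** $k$ from 1 to the number of slots, perform steps 3–6.
3. For each $c$, put $H_c^k:=\{x\in E:(h(x),c)\in\Sigma_k\}$.
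4. For each $c$, choose an assignment $M_c^k$ of $\{(i,l)\in\Sigma_k:l\ne c\}$ of maximum total weight, where sending $(i,l)$ to $x$ has weight $p(x,l)-p(x,c)$. Among the optimal assignments, choose one that covers everything $M_c^{k-1}$ covers.
5. Put $B^k:=\{(x,c):x\in H_c^k\text{ or }M_c^k\text{ covers }x\}$.
6. Form layer $k$ from elements of $B^k$ that lie in no earlier layer, taking as many as the length of the $k$-th slot.

---

Intuitively, $B^k$ pairs each value $c$ with some whole layers of $E$ and with the elements that most favour other values over $c$. A set satisfying (a) and (b) cannot contain many such pairs. We show that one assignment of $k$ slots covers all their first coordinates.

## 4 CAPACITY OF THE MC MODEL UNDER THRESHOLDING

The rule extraction theorems of FRL concern thresholded outputs, so the next result also describes the extracted programs.

**Theorem 4.1.** *The capacity of MC models under thresholding is at least $n^{\nu-1}e^{-O(\sqrt{\log n})}$ and at most $n^{\nu-1}2^{-\Omega(\log^*n)}$. The lower bound holds at rank 1 and depth 1.*

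The lower bound is a lattice form of a construction of Gowers & Janzer (2021). For the upper bound, the usual removal lemmas do not apply directly. A candidate may be linked to every known cell and still be rejected because its weights are slightly too small. We therefore prove a version for real weights.

**Lemma 4.2.** *Let $|A|=|B|=|C|=n$ and $0<\rho\le1/2$. Let $T\subseteq A\times B\times C$ have at least $\rho n^2$ rows, any two of which agree in at most one position, and let $G$ be its projection to $A\times B$. Suppose that real functions $f,g$ satisfy $f(a,c)+g(b,c)>0$ on every row. Then at least $n^3/\mathrm{tow}(O(\log(1/\rho)))$ triples $(a,b,y)\in G\times C$ satisfy $f(a,y)+g(b,y)>0$.*

If $f$ and $g+1$ are the indicator functions of the other two projections, the lemma says that many edge-disjoint triangles force many triangles. This special case is the triangle removal lemma, with the tower height obtained by Fox (2011).

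**Corollary 4.3.** *Let distinct rows of $T$ differ in at least two positions, with all domains of size $n$, and fix a column. If an MC model returns the correct constant in that column for at least $\rho n^{\nu-1}$ rows, then it returns at least $n^\nu/\mathrm{tow}(O(\log(2/\rho)))$ constants in total for those rows.*

Thus, on any such table with $\Theta(n^{\nu-1})$ rows, constant recall forces precision $O(1/n)$ against the full set of candidates. This includes the tables that ranking completes perfectly in Theorem 3.1.

## 5 CAPACITY OF THE MODEL VARIANT WITH MAX AGGREGATION

Proposition E.1 of FRL gives one MC model that no MC-max model simulates. In terms of capacity, the difference between the two classes is polynomial.

**Theorem 5.1.** *The capacity of MC-max models is $\Theta(n^{\lfloor\nu/2\rfloor})$, under both thresholding and ranking.*

The reason is that each restored cell is determined by a single other cell of its row. With three columns, max aggregation therefore completes $O(n)$ rows, while sum aggregation completes $n^{2-o(1)}$ even with a threshold.

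## 6 LIMITATIONS AND FUTURE WORK

Theorem 4.1 leaves a gap of $n^{o(1)}$. For $\nu=3$, the triangles of any tripartite graph with every edge in exactly one triangle form a table that can be completed by thresholding. Any upper bound on this capacity is therefore also an upper bound for the Ruzsa–Szemerédi problem. Our constructions use purpose-built background tables, and we make no claim that training finds the optimal models. Our results also assume one null per query and a common database for all queries. The exact ranking capacity with several nulls remains open.

## REFERENCES

Anonymous. Faithful rule learning for tabular data cell completion. Manuscript. (FRL)

N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

R. Bean. A counting proof for the smallest critical set in a Latin square. arXiv:2610.18199, 2026.

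F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde*, 23, 1951.

J. Fox. A new proof of the graph removal lemma. *Ann. of Math.*, 174, 2011.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

W. T. Gowers and B. Janzer. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques. *Combin. Probab. Comput.*, 30, 2021.

V. Gripon and C. Berrou. Sparse neural networks with large learning diversity. *IEEE Trans. Neural Netw.*, 22, 2011.

D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Adv. Math.*, 5, 1970.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

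L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*, 9, 1962.

H. Spink. Local maxima of quadratic Boolean functions. *Combin. Probab. Comput.*, 25, 2016.

D. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. In *KR*, 2022.

X. Wang, D. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. In *ICLR*, 2024.

D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 222, 1969.

## A EXTENDED RELATED WORKS

**Sperner-type Bounds.** The closest predecessor of Theorem 3.2 is the Boolean theorem of Spink (2016). The sizes in Equation 2 are those of the symmetric chain decomposition of de Bruijn et al. (1951). Kleitman (1970) introduced the idea of imitating such sizes with sets that are not chains. The exchange arguments we use for optimal assignments are classical (see Shapley, 1962). To our knowledge, Lemma 3.5 and the resulting bound for arbitrary domains are new.

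**Latin Squares.** Bean (2026) gives a counting proof that the smallest critical set in a Latin square of order $n$ has $\lfloor n^2/4\rfloor$ entries. If part of a Latin square can be completed by ranking, then the remaining entries determine the square. His result therefore gives our bound $\lceil3n^2/4\rceil$ for ternary tables that extend to a Latin square of order $n$. Our proof does not use his result, needs no such extension, and covers every arity.

**Removal Lemmas.** Ruzsa & Szemerédi (1978) proved that a graph with every edge in exactly one triangle has $o(n^2)$ edges, and they used the sets of Behrend (1946) to reach $n^{2-o(1)}$. Gowers & Janzer (2021) extended the construction to larger cliques. Our proof of Lemma 4.2 takes the idea of an entropy potential from Fox (2011) and uses weak regularity (Frieze & Kannan, 1999). We add a resampling step to handle real weights.

**Associative Memories.** At depth 1, an MC model resembles the memories of Willshaw et al. (1969) and Gripon & Berrou (2011). Capacity results in that area, including recent ones for top-1 retrieval (Barnfield et al., 2026), typically concern random patterns. Ours are extremal over all tables.

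## B PROOFS

### B.1 PROOF OF LEMMA 3.5

We show that steps 4 and 6 of Algorithm 1 can be carried out, and then prove thinness. The order in step 1 makes $\Sigma_k$ *downward closed*: if $(i,l)\in\Sigma_k$, $i'\le i$ and $l'\le l$, then $(i',l')\in\Sigma_k$.

**Nesting.** Fix the weights of step 4 for some $c$. Let $M$ be an optimal assignment of a slot set $\Sigma$, and $M'$ an optimal assignment of $\Sigma\cup\{s_1\}$, where $s_1\notin\Sigma$. Put $x_j=M'(s_j)$ and $s_{j+1}=M^{-1}(x_j)$ until an element $x_u$ not covered by $M$ is reached. No slot repeats, since both maps are injective and $s_1\notin\Sigma$.

Let $N$ agree with $M'$ on $s_1,\dots,s_u$ and with $M$ on the other slots. Let $N'$ agree with $M$ on $s_2,\dots,s_u$ and with $M'$ on the other slots of $\Sigma$. These are assignments of $\Sigma\cup\{s_1\}$ and $\Sigma$, respectively, and their weights have the same sum as those of $M$ and $M'$. Since $N'$ weighs no more than $M$, the assignment $N$ is optimal. It also covers everything that $M$ covers. Hence step 4 is possible, and $B^{k-1}\subseteq B^k$.

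**Size.** Let $k_i$ be the number of slots $(i,\cdot)$ in $\Sigma_k$. By downward closure, these slots are $(i,1),\dots,(i,k_i)$, and $k_1\ge k_2\ge\cdots$. The set $H_c^k$ is the union of the layers $i$ with $k_i\ge c$.

If $k_i<c$, then $M_c^k$ assigns all $k_i$ slots $(i,\cdot)$. It sends them into layers $i'\ge i$, which lie outside $H_c^k$. Therefore

$$|B^k|\ \ge\ \sum_{c=1}^n\Big(\sum_{i:\,k_i\ge c}\lambda_i+\sum_{i:\,k_i<c}k_i\Big)=\sum_ik_i(\lambda_i+n-k_i)=\sum_{(i,l)\in\Sigma_k}(\lambda_i+n+1-2l).$$

Hence step 6 is possible, and the first $k$ layers lie in $B^k$. At the last slot we have $k_i=\min(\lambda_i,n)$, so the sum is $n|E|$. The layers thus partition $E\times[n]$.

**Thinness.** Let $S$ satisfy (a) and (b). It suffices to prove $|S\cap B^k|\le k$. Replacing $p(x,l)$ by $p(x,l)+q(l)$ changes the weights of all assignments compared in step 4 by the same amount, so we may assume $q=0$. Put

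$$\psi(x)=\max_{l\in[n]}p(x,l),\qquad X_c=\{x:(x,c)\in S\cap B^k\},\qquad X=\bigcup_cX_c.$$

By (b), the sets $X_c$ are disjoint, so $|X|=|S\cap B^k|$.

Now give the weight $p(x,l)-\psi(x)$ to sending $(i,l)$ to $x$. Let $M^*$ be an assignment of all of $\Sigma_k$ that has maximum total weight and, subject to this, covers as many elements of $X$ as possible. We claim that $M^*$ covers $X$, which gives $|X|\le k$. Suppose instead that it misses some $x_0\in X_c$.

We first extend $M_c^k$ to cover $X_c$. List the elements of $X_c$ not covered by $M_c^k$ as $y_1,y_2,\dots$, in order of non-decreasing layer. Property (a) gives $h(y_j)\ge j$. Each $y_j$ lies in $H_c^k$, so downward closure gives $(j,c)\in\Sigma_k$. Adding $(j,c)\mapsto y_j$ to $M_c^k$ yields an assignment $M$ of a subset of $\Sigma_k$ that covers $X_c$.

Starting from $x_0$, put $s_j=M^{-1}(x_{j-1})$ and $x_j=M^*(s_j)$ until an element $x_u$ not covered by $M$ is reached. No element repeats, since both maps are injective and $M^*$ misses $x_0$. Write $s_j=(i_j,l_j)$ and

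$$\Gamma=\sum_{j=1}^u\big(p(x_{j-1},l_j)-p(x_j,l_j)\big).$$

In $M$, moving each $s_j$ from $x_{j-1}$ to $x_j$ gives another assignment. Under the weights of step 4, the slots $(\cdot,c)$ weigh zero wherever they are sent, and $M_c^k$ is optimal on the remaining slots. The move therefore cannot increase the weight, which means that

$$\Gamma\ge p(x_0,c)-p(x_u,c).$$

In $M^*$, moving each $s_j$ from $x_j$ to $x_{j-1}$ also gives an assignment. Since $\psi(x_0)=p(x_0,c)$, its weight exceeds that of $M^*$ by

$$\Gamma-\psi(x_0)+\psi(x_u)\ \ge\ \psi(x_u)-p(x_u,c)\ \ge\ 0.$$

As $M^*$ is optimal, both inequalities are equalities. So the new assignment is optimal too, and $c$ maximizes $p(x_u,\cdot)$. By (b), $x_u\notin X_{c'}$ for $c'\ne c$. Also $x_u\notin X_c$, because $M$ covers $X_c$. The new assignment thus covers $x_0\in X$ in place of $x_u\notin X$, contradicting the choice of $M^*$. $\square$

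### B.2 PROOF OF THEOREM 3.2

We show by induction on $t$ that $E_1\times\dots\times E_t$ has a layering in which, for every suffix $\mathbf u\in E_{t+1}\times\dots\times E_\nu$, the set $T_{\mathbf u}=\{\mathbf v:(\mathbf v,\mathbf u)\in T\}$ is thin.

For $t=0$, use one layer containing the empty tuple. For the inductive step, identify $E_t$ with $[n_t]$ and apply Lemma 3.5 with $p=p_t$. The set $T_{\mathbf u}$ satisfies (a) by the induction hypothesis for the suffixes $(c,\mathbf u)$. It satisfies (b) with $q=q_t(\cdot,\mathbf u)$.

At $t=\nu$, the table $T$ is thin, so $|T|$ is at most the number of layers. To count these, put $\chi_\lambda=z^{\lambda-1}+z^{\lambda-3}+\dots+z^{1-\lambda}$. The Clebsch–Gordan identity

$$\chi_\lambda\chi_n=\sum_{l=1}^{\min(\lambda,n)}\chi_{\lambda+n+1-2l}$$

and Equation 2 show that the final layer sizes satisfy $\sum_i\chi_{\lambda_i}=\prod_t\chi_{n_t}$. All $\lambda_i$ have the same parity, so either every $\chi_{\lambda_i}$ contains $z^0$ or every one contains $z^1$. The number of layers is therefore a coefficient of $\prod_t\chi_{n_t}$. This product has the same nonzero coefficients as $\prod_t(1+\dots+z^{n_t-1})$. $\square$

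### B.3 PROOFS OF THEOREM 3.1 AND COROLLARY 3.3

**Upper Bounds.** In Equation 1, let $p_t$ collect the terms with $r<t$ and $q_t$ those with $r>t$, and apply Theorem 3.2. The same split applies to the payoffs of a polymatrix game, and to the terms of a pairwise function that involve $x_t$.

**Lower Bounds.** Let $E_t=\{0,\dots,n_t-1\}$ and $V=\bigcup_tE_t$. Choose $s$ so that $T=\{\mathbf x:\sum_tx_t=s\}$ has $w(n_1,\dots,n_\nu)$ rows. Choose an integer $C$ such that

$$F(x,y)=C-2(\nu-1)xy-(y-s)^2$$

is positive on $V^2$. For each $(x,y)\in V^2$, take $F(x,y)$ fresh constants $z$ and add the background facts $Q(x,z)$ and $Q'(z,y)$. Use the depth-2 model that counts these paths.

If position $t$ of $\mathbf x\in T$ is masked, the known cells sum to $s-x_t$. A candidate $y\in V$ therefore has the positive score

$$(\nu-1)\big(C-s^2+x_t^2-(y-x_t)^2\big),$$

while the fresh constants score $0$. The unique maximum is at $y=x_t$.

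The same calculation shows that the rows of $T$ are strict equilibria of the game with $f_{tr}=F$. They are also strict local maxima of the pairwise function $-(\sum_tx_t-s)^2$. $\square$

### B.4 PROOF OF LEMMA 4.2

For a pair $\mathcal P$ of partitions of $A$ and $B$, let $d_{\mathcal P}(a,b)$ be the density of $G$ in the block containing $(a,b)$. We use the weak regularity lemma of Frieze & Kannan (1999) in the following form. For $\gamma>0$, any such pair with at most $K$ parts per side has a refinement $\mathcal Q$, with at most $K2^{\lceil\gamma^{-2}\rceil}$ parts per side, such that

$$\Big|\sum_{(a,b)\in A'\times B'}(1_G-d_{\mathcal Q})(a,b)\Big|\le\gamma n^2\quad\text{for all }A'\subseteq A,\ B'\subseteq B.\tag{3}$$

**Choice of Partitions.** Let $(a,b,c)$ be a uniformly random row, and let $I,J$ be the parts of $\mathcal P$ containing $a,b$. Writing $\mathrm{MI}$ for mutual information in nats, put

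$$\Psi(\mathcal P)=\mathrm{MI}(I;J)+\mathrm{MI}(I;c)+\mathrm{MI}(J;c).$$

Any two of $a,b,c$ determine the row, so their mutual information is at most $2\ln n-\ln|T|\le\ln(1/\rho)$. Hence $0\le\Psi\le3\ln(1/\rho)$.

Set $\tau=1/128$, and start from the trivial partitions with $K=1$. Given $\mathcal P$ with at most $K$ parts per side, put

$$\theta=(\tau\rho)^3/K,\qquad s=\lceil4/\theta\rceil,\qquad\gamma=\theta/(4(s+1)),$$

and take a refinement $\mathcal Q$ satisfying Equation 3. If $\Psi(\mathcal Q)-\Psi(\mathcal P)>\tau^2/2$, replace $\mathcal P$ by $\mathcal Q$, update $K$, and repeat. The process stops after $O(\log(1/\rho))$ rounds. Each round raises $K$ to at most $2^{(K/\rho)^{O(1)}}$, so at the end $2/\theta\le\mathrm{tow}(O(\log(1/\rho)))$. Fix the final $\mathcal P,\mathcal Q,K,\theta,s,\gamma$. We will find $\theta n^3/2$ triples.

**Resampling.** Given the row, draw $a'$ from the law of $a$ conditional on $(I,c)$. Independently, draw $b'$ from the law of $b$ conditional on $(J,c)$. We estimate the probabilities of three events.

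*(i) The inequality $f(a',c)+g(b',c)>0$ holds with probability at least $4\tau$.* Given $(I,c)$, the variables $a$ and $a'$ are independent and identically distributed. Hence the quantity $\Pr[f(a',c)\ge f(a,c)\mid a,b,c]$ is below $1/4$ for at most a quarter of the rows. The same holds for $g$. For at least half of the rows, both comparisons therefore succeed with probability at least $1/16$. This gives probability at least $1/32=4\tau$.

*(ii) The inequality $d_{\mathcal Q}(a',b')<\tau\rho$ holds with probability at most $2\tau$.* Let $X,Y,X',Y'$ be the parts of $\mathcal Q$ containing $a,b,a',b'$, and write $\mathcal L$ for a law. In passing from $\mathcal P$ to $\mathcal Q$, the three terms of $\Psi$ increase by the expected relative entropies

$$\Delta_1=\mathbb E\,\mathrm{KL}\big(\mathcal L(X,Y|I,J)\,\|\,\mathcal L(X|I)\otimes\mathcal L(Y|J)\big),$$

$$\Delta_2=\mathbb E\,\mathrm{KL}\big(\mathcal L(X|I,c)\,\|\,\mathcal L(X|I)\big),\qquad\Delta_3=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y|J,c)\,\|\,\mathcal L(Y|J)\big).$$

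Compare both $\mathcal L(X,Y)$ and $\mathcal L(X',Y')=\mathbb E[\mathcal L(X|I,c)\otimes\mathcal L(Y|J,c)]$ with $\mathbb E[\mathcal L(X|I)\otimes\mathcal L(Y|J)]$. By the inequalities of Pinsker and Jensen, their total variation distance from each other is at most $\sum_i\sqrt{\Delta_i/2}\le\sqrt{3\tau^2/4}<\tau$. Blocks of density below $\tau\rho$ contain at most $\tau\rho n^2\le\tau|G|$ edges, so $(X,Y)$ is such a block with probability at most $\tau$. This proves (ii).

*(iii) Let $N(I,c)$ count the rows with first entry in $I$ and last entry $c$. Then $N(I,c)<\tau\rho n/K$ with probability at most $\tau$.* Indeed, there are at most $Kn$ pairs $(I,c)$, so at most $\tau\rho n^2$ rows are affected.

**Counting.** With probability at least $\tau$, event (i) occurs and events (ii) and (iii) do not. Call the corresponding values of $(a',b',c)$ *good*.

Define $N(J,c)$ like $N(I,c)$, using second entries. Given $(I,J,c)$, the pair $(a',b')$ is uniform on $N(I,c)N(J,c)$ values. The triple $(I,J,c)$ itself has probability at most $N(J,c)/|T|$. Each good value thus has probability at most

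$$\frac1{|T|\,N(I,c)}\le\frac K{\tau\rho^2n^3},$$

so there are at least $\tau^2\rho^2n^3/K$ good values. With $R_y=\{(a,b)\in A\times B:f(a,y)+g(b,y)>0\}$, it follows that

$$\sum_{y\in C}\ \sum_{(a,b)\in R_y}d_{\mathcal Q}(a,b)\ \ge\ \theta n^3.\tag{4}$$

It remains to replace $d_{\mathcal Q}$ by $1_G$. For fixed $y$, the sets $R_y(a)=\{b:(a,b)\in R_y\}$ are totally ordered by inclusion. Group the elements $a$ by the value of $\lfloor s|R_y(a)|/n\rfloor$, and pair each group with its smallest set $R_y(a)$. This partitions $R_y$ into at most $s+1$ rectangles and at most $n^2/s$ further points. By Equation 3, the replacement changes the inner sum in Equation 4 by at most $(s+1)\gamma n^2+n^2/s\le\theta n^2/2$. Hence $\sum_y|R_y\cap G|\ge\theta n^3/2$. $\square$

### B.5 PROOFS OF COROLLARY 4.3 AND THEOREM 4.1

**Upper Bound.** Assume that the fixed column is the third, and keep only the rows for which the correct constant is returned. Split them into $n^{\nu-3}$ slices according to $(x_4,\dots,x_\nu)$. Each slice has at most $n^2$ rows, so at least $(\rho/2)n^{\nu-3}$ slices have at least $\rho n^2/2$ rows. Apply Lemma 4.2 to each of these, with

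$$f(a,y)=F_3(a,y),\qquad g(b,y)=F_3(b,y)+\sum_{r>3}F_3(x_r,y)-\beta.$$

Every triple counted by the lemma is a constant returned for a row of the slice. Summing over the slices proves Corollary 4.3.

If a table with $\rho n^{\nu-1}$ rows is completed by thresholding, at most $n^{\nu-1}$ constants are returned in total for its third column. Hence $n\le\mathrm{tow}(O(\log(2/\rho)))$, which gives $\rho\le2^{-\Omega(\log^*n)}$.

**Lower Bound.** For large $n$, let $d=\lceil\sqrt{\ln n}\rceil$ and $q=\lfloor n^{1/d}/\nu\rfloor$. Consider all tuples of vectors with $x_1,\dots,x_{\nu-1}\in[q]^d$ and $x_\nu=-\sum_{r<\nu}x_r$. Each column takes at most $(\nu q)^d\le n$ values. The Gram matrix of a tuple is determined by fewer than $\nu^2$ integers in $[dq^2]$. Some set $T$ of tuples with a common Gram matrix therefore has size

$$|T|\ge q^{d(\nu-1)}(dq^2)^{-\nu^2}=n^{\nu-1}e^{-O(\sqrt{\log n})}.$$

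Tag the vectors with their columns so that the domains are disjoint. Use the two-column projections of $T$ as background tables. Let $F_t$ be the sum of the adjacency matrices leading into column $t$, and put $\beta=\nu-2$.

A constant $y$ is then returned exactly when it lies in column $t$ and shares a row with each known cell $x_r$. This holds for $y=x_t$. Conversely, any such $y$ satisfies $\|y\|=\|x_t\|$ and $\langle x_r,y\rangle=\langle x_r,x_t\rangle$ for all $r\ne t$. Summing over $r$ gives $\langle x_t,y\rangle=\|x_t\|^2$, and hence $\|y-x_t\|^2=0$. $\square$

### B.6 PROOF OF THEOREM 5.1

**Upper Bound.** Let an MC-max model complete $T$ by ranking. For a row $\mathbf x$ and a position $t$, choose $r(t)\ne t$ attaining the maximum in Equation 1 at $y=x_t$. Then $x_t$ is the unique maximizer of $F_t(x_{r(t)},\cdot)$, so $x_{r(t)}$ determines $x_t$.

The map $r:[\nu]\to[\nu]$ has no fixed point, so it has at most $\lfloor\nu/2\rfloor$ cycles. Iterating $r$ from any position leads into a cycle. The row is therefore determined by $r$ and one cell from each cycle, which gives $|T|\le(\nu-1)^\nu n^{\lfloor\nu/2\rfloor}$.

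**Lower Bound.** Split the columns into $\lfloor\nu/2\rfloor$ groups of size two or three, and let $E_t=\{t\}\times[n]$. Let $T$ consist of the $n^{\lfloor\nu/2\rfloor}$ rows whose second components are constant within each group.

For each $t$, choose another column $r$ of its group and add a background table linking $(r,a)$ to $(t,a)$ for all $a\in[n]$. Let $F_t$ be its adjacency matrix and put $\beta=0$. When position $t$ is masked, the correct constant scores $1$ and every other constant of the database scores $0$. $\square$
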